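# Partially specified queries on graphical models with bounded interactions: polynomial regret and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bayesian optimization with partially specified queries, a learner fixes some of $d$ inputs, and at most $m$ others are drawn from their conditional distribution. For an unknown input distribution, the existing guarantee needs independent inputs, while arbitrary dependence is exponentially hard. We study graphical models with bounded, finite-dimensional potentials. If the graph is known and has bounded degree, or if the interactions are pairwise, then for objectives of bounded magnitude, not knowing the distribution adds only $\mathrm{poly}(d)\sqrt T\log T$ regret in $T$ rounds.

We then find the minimax regret, up to logarithmic factors, for Ising models on a known bounded-degree graph. Here the objective is known and bounded, any $m$ variables may be left free, and $m$ lies between a constant and $d/2$. Capped at $T$, the regret is $\sqrt{dT}$ below the uniqueness threshold, $m^{1/4}\sqrt{dT}$ at it, and $\sqrt{mdT}$ above it. In the same setting, binary Bayesian networks with probabilities bounded away from zero have regret $\sqrt{mdT}$ under conditioning but $\sqrt{dT}$ under intervention. All results are statistical; we do not claim computational efficiency.

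**Keywords** Bayesian optimization · graphical model · minimax regret · phase transition

## 1 Introduction

Bayesian optimization (BO) searches for the maximum of a costly function by fitting a Gaussian process (GP) to past evaluations. Hayashi, Honda and Kashima (2022) introduced BO with partially specified queries (BOPSQ), in which the learner sets only some input variables. The others are drawn from an input distribution conditioned on the values that were set.

Their first example is recruiting crowd workers by attribute. Attributes such as age and experience are correlated, so a requirement on one shifts the other, and a good learner should exploit this. Yet their analysis of an unknown distribution assumes independence, under which conditioning has no effect on the free variables. They support the assumption with an example in which dependence forces exponentially many trials.

This leaves open how much the dependence in ordinary probabilistic models costs. They also remark that conditioning could be replaced by causal intervention, without quantifying the difference. We address both questions for graphical models with bounded interactions. Our contributions are as follows.

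1. We give an algorithm whose regret is controlled by a *susceptibility* of the input distribution, which it need not know (Theorem 1). For finite-dimensional potentials on a known bounded-degree graph, or pairwise potentials on an unknown graph, the cost of learning the distribution is polynomial in $d$ (Proposition 2). No decay of correlations is needed, and there may be exponentially many control sets.
2. For Ising models on a known bounded-degree graph, with $m$ between a constant and $d/2$, we determine the minimax regret up to logarithmic factors (Theorem 3). Its exponent in $m$ jumps at the uniqueness threshold, and one formula covers the whole critical window.
3. For binary Bayesian networks under the same restrictions, we show that the worst-case regret of conditioning exceeds that of intervening by a factor $\sqrt m$, up to logarithms, once $T\ge md$ (Theorem 4).

Section 2 recalls the known bounds and Sect. 3 defines the problem. Section 4 presents the algorithm and Sect. 5 the minimax rates. Sections 6 and 7 discuss related work and conclude. The proofs are in the appendices.

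## 2 Review of BO with partially specified queries

Let $f\sim\mathcal{GP}(\mu_0,k)$, with $k(x,x)\le1$, be observed with independent $\mathcal N(0,\sigma^2)$ noise. Write $\sigma_t(x)$ for the posterior standard deviation after $t$ observations. Let $\gamma_T$ be the largest mutual information between $f$ and its noisy values at $T$ points, repetitions allowed. Srinivas et al. (2012) showed that every sequence of points satisfies

$$\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le \frac{2\gamma_T}{\log(1+\sigma^{-2})}.\tag{1}$$

For a known input distribution, Hayashi et al. (2022) obtain Bayes regret $O(\sqrt{dT\gamma_T\log T})$ by posterior sampling. For an unknown product distribution with arbitrary marginals, their bound has the additional term $O(\sqrt{mdT}\log T)$. The constants depend on tail bounds for $f$ and its gradient. Our subject is this additional term.

## 3 Problem setting

### 3.1 Notation

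Let $\mathcal X=\prod_{i=1}^d\mathcal X^{(i)}$, where each factor carries a known probability measure $\nu_i$, and let $\nu$ be the product measure. For a bounded function $G$, put $\partial_iG=G-\int G\,d\nu_i$. For a distribution $P$, write $PG=\mathbb E_PG$ and define the seminorm

$$\|G\|_{\psi,P}=\inf\{N>0:\ P\exp(|G-PG|/N)\le2\}.$$

The letters $c,C$ denote positive constants that may change between occurrences.

### 3.2 Framework

The learner is given a family $\mathcal I$ of control sets. A query is a pair $\tau=(I,x^I)$ with $I\in\mathcal I$. Its free set is $F(\tau)=[d]\setminus I$, and $m=\max_\tau|F(\tau)|\ge1$. Let $P^\tau$ be the input distribution $P$ conditioned on $X^I=x^I$. In round $t$ the learner chooses $\tau_t$, then observes $X_t\sim P^{\tau_t}$ and a noisy value of $f(X_t)$.

The learner knows a number $b\ge1$ and a finite-dimensional space $\mathcal H$ of bounded functions. Put

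$$\mathcal H_b=\{H\in\mathcal H:\max_i\|\partial_iH\|_\infty\le b\},\qquad D=\max\{1,\max_i\dim\partial_i\mathcal H\}.$$

Let $P_H$ have $\nu$-density proportional to $e^H$. Its conditionals are obtained by substituting $x^I$ and renormalizing. We assume that $P=P_{H^*}$ for a fixed, unknown $H^*\in\mathcal H_b$.

For the two main examples, let $V_i$ be a space of functions of variable $i$ that contains the constants, has dimension at most $q$, and satisfies $\|g\|_\infty\le q\|g\|_{L^2(\nu_i)}$. With uniform $\nu_i$, this covers all functions on an alphabet of size $q$, and polynomials of degree below $q$ on $[0,1]$.

- **(S) Known sparse graph.** $\mathcal H$ is spanned by the spaces $\bigotimes_{i\in K}V_i$, where $K$ ranges over the cliques of a graph of maximum degree $\Delta$. On finite alphabets, this includes every Markov random field on the graph whose single-variable conditional probabilities are at least $e^{-b}$.
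- **(U) Unknown graph.** $\mathcal H$ is spanned by $V_i\otimes V_j$ for all $i\ne j$.

### 3.3 Regret

With $\mathrm{opt}(g)=\max_\tau P^\tau g$, define

$$\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E[\mathrm{opt}(f)-P^{\tau_t}f].$$

We assume that $B^2=\mathbb E\|f\|_\infty^2$ is finite. We also assume a map $x\mapsto[x]$ into a finite set $\mathcal X_T\subset\mathcal X$ with $\mathbb E\sup_x|f(x)-f([x])|\le1/T$, and put $\ell=\log(2|\mathcal X_T|)$. On fixed alphabets $\ell=O(d)$. Under the gradient assumption of Hayashi et al., a grid gives $\ell=O(d\log(dT))$. Maximizers are assumed to exist and be measurable, which is automatic on finite domains.

For the minimax results, $\mathcal X=\{\pm1\}^d$ and $\mathcal I$ consists of all sets of size $d-m$. Given a class $\mathcal P_\Gamma$ of distributions for each admissible graph $\Gamma$, define

$$R^*=\sup_{\Gamma,\ f:\mathcal X\to[0,1]}\ \inf_{\text{learner}}\ \sup_{P\in\mathcal P_\Gamma}\ \sum_{t=1}^T\mathbb E[\mathrm{opt}(f)-P^{\tau_t}f].$$

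The learner may randomize and knows both $\Gamma$ and $f$. Thus $R^*\le T$ measures only the cost of not knowing $P$.

## 4 Algorithm

### 4.1 Acquisition function

Whenever variable $i$ is free, its law given all the other variables is the same, whatever the query. We therefore keep one confidence set per variable.

Let $\mathcal B_i=\{h\in\partial_i\mathcal H:\|h\|_\infty\le b\}$. For $h\in\mathcal B_i$, define

$$p_h=\frac{e^{h}}{\int e^{h}\,d\nu_i},\qquad L_{t,i}(h)=\sum_{s<t:\ i\in F(\tau_s)}\log p_h(X_s).$$

With $\Lambda=D\log(1+2bT)+\log(2dT^2)+2$, put

$$\mathcal K_t=\Big\{H\in\mathcal H_b:\ L_{t,i}(\partial_iH)\ge\max_{h\in\mathcal B_i}L_{t,i}(h)-\Lambda\ \text{ for all }i\Big\}.$$

If this set is empty, replace it by $\mathcal H_b$.

**Algorithm 1.** For $t=1,\dots,T$:

1. Draw $g_t$ from the GP posterior. If $f$ is known, take $g_t=f$.
2. Choose $(\tau_t,H_t)$ maximizing $P_H^\tau g_t$ over queries $\tau$ and $H\in\mathcal K_t$.
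3. Submit $\tau_t$ and record the input and output.

### 4.2 Regret bound

Put $\mathcal E_\tau(G)=\sum_{i\in F(\tau)}P^\tau(\partial_iG)^2$. The *susceptibility* $\chi(P)$ is the least $\chi\ge1$ such that

$$\|G\|_{\psi,P^\tau}^2\le\chi\,\mathcal E_\tau(G)\qquad\text{for all queries }\tau\text{ and all }G\in\mathcal H.$$

It measures how strongly small errors at many variables can reinforce each other.

**Theorem 1.** *In the setting of Sect. 3, for every family $\mathcal I$ and every $T\ge2$, Algorithm 1 satisfies*

$$\mathrm{BayesRegret}(T)\le C_\sigma\sqrt{\ell T(1+\gamma_T)}+C_b\,BD\sqrt{\chi(P)\,dT}\,\log(dT).$$

*The constants depend only on $\sigma$ and $b$, respectively. If $f$ is known, the first term is absent.*

**Proposition 2.** *In case (S), $D\le q^{\Delta+1}$ and $\chi(P)\le C_{b,q,\Delta}\,m$. In case (U), $D\le q^2d$ and $\chi(P)\le C_{b,q}\,m^3$.*

In case (S), the second term of Theorem 1 is therefore $O(B\sqrt{mdT}\log(dT))$, even when correlations have long range. This has the form of the earlier bound for independent inputs. The assumptions differ: that bound allows arbitrary continuous marginals and scales with the gradient of $f$, whereas ours scales with $B$. The proofs are in Appendices A and B.

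## 5 Minimax regret

### 5.1 Ising models

An Ising model has $H(x)=\sum_i\beta_ix_i+\sum_{\{i,j\}\in\Gamma}J_{ij}x_ix_j$. Its *width* is $\max_i\|\partial_iH\|_\infty=\max_i(|\beta_i|+\sum_j|J_{ij}|)$. We measure its dependence by

$$\kappa(P)=\max_i\sum_j\frac{1-e^{-2|J_{ij}|}}2.$$

Independence corresponds to $\kappa=0$. For equal couplings $J$ on a $\Delta$-regular graph, $\kappa=1$ is exactly the uniqueness threshold $(\Delta-1)\tanh|J|=1$.

Let $\chi_*(m,\kappa)$ be the positive solution of

$$\frac{\chi}{m}=\kappa-1+\frac1\chi.\tag{2}$$

**Theorem 3.** *Fix $\Delta\ge4$ and $b\ge5$. Consider Ising models on graphs of maximum degree at most $\Delta$, with width at most $b$ and $\kappa(P)\le\kappa$. There are constants $c,C,m_0$, depending only on $\Delta$ and $b$, such that for all $\kappa\in[0,2]$, $m_0\le m\le d/2$ and $T\ge2$,*

$$c\min\Big\{T,\sqrt{\chi_*(m,\kappa)\,dT}\Big\}\le R^*\le C\sqrt{\chi_*(m,\kappa)\,dT}\,\log^{3/2}(dT).$$

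*Algorithm 1 attains the upper bound without knowing $\kappa$, and does so for every family $\mathcal I$ and every $m\ge1$.*

The quantity $\chi_*$ has order $\min\{(1-\kappa)^{-1},\sqrt m\}$ for $\kappa\le1$, and order $\sqrt m+(\kappa-1)m$ for $\kappa\ge1$. For fixed $\kappa$ and $T\ge md$, this gives the following rates, up to logarithms.

| Dependence | Minimax regret | For $m=d/2$ |
|---|---|---|
| $\kappa<1$ | $\sqrt{dT}$ | $d^{1/2}\sqrt T$ |
| $\kappa=1$ | $m^{1/4}\sqrt{dT}$ | $d^{3/4}\sqrt T$ |
| $\kappa>1$ | $\sqrt{mdT}$ | $d\sqrt T$ |

Below the threshold, dependent inputs have the same rate as independent ones.

The same rates occur as Bayes regret under a centered GP. Take a hard objective $f_0$ and let $f=Zf_0$, with $Z$ standard normal. Then $B\le1$, $\ell=O(d)$ and $\gamma_T=O(\log T)$, so Theorem 1 gives the upper bound. The lower bound follows by conditioning on $Z\ge1$ and treating $Z$ as the learner's randomness.

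The lower bound uses groups of $\Theta(m)$ variables that amplify many weak, unknown couplings. Only one group is useful, and its couplings form a word of a random code. The main step shows that this group cannot be recognized quickly, even by a learner who knows the code and conditions adaptively. The proofs are in Appendices C and D.

### 5.2 Conditioning and intervention

For a Bayesian network, we may instead let $P^\tau$ be the law under $\mathrm{do}(X^I=x^I)$. Write $R^*_{\rm do}$ for the resulting minimax regret and $R^*_{\rm cond}$ for the one under conditioning.

**Theorem 4.** *Fix $\Delta\ge4$ and $b\ge5$. Consider binary Bayesian networks on directed acyclic graphs of total degree at most $\Delta$, with all table entries at least $e^{-b}$. With constants depending only on $\Delta$ and $b$, for $m_0\le m\le d/2$ and $T\ge2$,*

$$c\min\{T,\sqrt{mdT}\}\le R^*_{\rm cond}\le C\sqrt{mdT}\log(dT),$$

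$$c\min\{T,\sqrt{dT}\}\le R^*_{\rm do}\le C\sqrt{dT}\log(dT).$$

The gap arises because conditioning on common children can turn independent parents into a strongly coupled ferromagnet. An intervention keeps the likelihood a product of local factors. The proof is in Appendix E.

## 6 Related work

Hayashi et al. (2022) is the closest work. Tay et al. (2023) add costs for control sets, with known input distributions. The general-graph causal bandit bound of Lattimore et al. (2016) and the mediator-feedback bounds of Eldowa et al. (2024) also assume known outcome distributions. Yabe et al. (2018) study simple regret for interventions on a known network with unknown tables. The interventional upper bound in Theorem 4 uses standard tools; the new point is the separation from conditioning.

Algorithm 1 combines posterior sampling (Russo and Van Roy 2014), pseudolikelihood (Besag 1975) and optimistic likelihood confidence sets (Liu et al. 2023). Its analysis uses the elliptical potential argument (Abbasi-Yadkori et al. 2011).

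Our susceptibility is an exponential-moment relative of spectral independence (Anari et al. 2020). Koehler et al. (2023) connect such functional inequalities to the efficiency of local estimators. Blanca et al. (2022) use them for testing with conditional samples and find a *computational* transition at the uniqueness threshold. Learning the graph from independent samples remains easy on both sides of it (Bresler 2015). The transition in Theorem 3 is information-theoretic, and we know of no earlier one for BOPSQ.

The scale $\chi_*$ is familiar from spin systems. Chen et al. (2024) obtain spectral independence of order $\sqrt n$ for critical Ising models on $n$ vertices. Pei (2026) treats near-critical ferromagnets, and Can (2017) the annealed random regular graph. Ju et al. (2026) bound covariances in the hard-core model through the response to finite perturbations, which is also the approach of Appendix C. We need exponential moments, edge terms and unequal couplings of either sign, so we give a direct proof based on the recursion of Weitz (2006).

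Appendix D adapts soft covering (Han and Verdú 1993; Cuff 2016) to an experiment that the learner designs after seeing the code. It uses Maurey's sampling argument (Pisier 1981).

## 7 Conclusion

For the graphical models considered here, unknown dependence has a polynomial cost in BOPSQ. For Ising models on known bounded-degree graphs, the worst-case cost is $\sqrt{\chi_*dT}$, up to logarithms and capped at $T$. For Bayesian networks, conditioning is harder than intervening in the worst case.

Our constants grow exponentially with $b$ and $\Delta$, and the acquisition step may take exponential time. Sharp rates for an unknown graph, for $m$ close to $d$, and for nonparametric continuous potentials remain open.

## A Proof of Theorem 1

**Lemma 5.** *If $dQ\propto e^G\,dP$, then $\mathrm{TV}(P,Q)\le\|G\|_{\psi,P}$.*

*Proof.* We may assume that $PG=0$ and $N=\|G\|_{\psi,P}\le1$. By Jensen's inequality, $Z=Pe^G\ge1$ and

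$$P|e^G-1|\le Pe^{|G|}-1\le2^N-1\le N.$$

Hence $2\,\mathrm{TV}(P,Q)=P|e^G-Z|/Z\le P|e^G-1|+|Z-1|\le2N$. ∎

**Lemma 6.** *With probability at least $1-T^{-2}$, we have $H^*\in\mathcal K_t$ for all $t\le T$, and*

$$\sum_{t=1}^T\mathcal E_{\tau_t}(H_t-H^*)\le C_b\,dD^2\log^2(dT).$$

*Proof.* Fix $i$ and write $h^*=\partial_iH^*$. Define a quadratic form on $\partial_i\mathcal H$ by $Q_s(u)=\mathbb 1[i\in F(\tau_s)]\,P^{\tau_s}u^2$. When $i$ is free, its conditional density given the other variables is $p_{h^*}$. Therefore

$$\rho_s(h):=\mathbb 1[i\in F(\tau_s)]\,P^{\tau_s}\big(1-\sqrt{p_h/p_{h^*}}\big)=\tfrac12\mathbb 1[i\in F(\tau_s)]\,P^{\tau_s}\!\int(\sqrt{p_h}-\sqrt{p_{h^*}})^2d\nu_i.$$

These densities lie in $[e^{-2b},e^{2b}]$, so $|\sqrt{p_h}-\sqrt{p_{h^*}}|\ge\frac12e^{-b}|\log(p_h/p_{h^*})|$. The logarithm equals $h-h^*$ plus a function of the other variables, and $h-h^*$ has $\nu_i$-mean zero. It follows that

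$$\rho_s(h)\ge\tfrac18e^{-4b}\,Q_s(h-h^*).\tag{3}$$

Take a $1/T$-net of $\mathcal B_i$ in the supremum norm, of size at most $(1+2bT)^D$. Moving a function to its nearest net point changes $L_{t,i}$ by at most $2$. For each net point $h$, the exponentials of

$$L_{t,i}(h)-L_{t,i}(h^*)\qquad\text{and}\qquad\tfrac12\big(L_{t,i}(h)-L_{t,i}(h^*)\big)+\sum_{s<t}\rho_s(h)$$

are nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, with probability at least $1-T^{-2}$ both expressions are at most $\Lambda-2$ for all $i$, all $t$ and all net points. We work on this event.

The first bound gives $H^*\in\mathcal K_t$. If $h$ is the net point nearest to $\partial_iH_t$, then $L_{t,i}(h)-L_{t,i}(h^*)\ge-\Lambda-2$, so the second bound gives $\sum_{s<t}\rho_s(h)\le2\Lambda$. By (3), the function $u_t=\partial_i(H_t-H^*)$ satisfies

$$\sum_{s<t}Q_s(u_t)\le C_b\Lambda.$$

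John's theorem provides a quadratic form $Q_0$ with $\|u\|_\infty^2\le Q_0(u)\le D\|u\|_\infty^2$. Put $W_t=Q_0+\sum_{1\le s<t}Q_s$. Since $\|u_t\|_\infty\le2b$, we have $W_t(u_t)\le C_b\Lambda$.

Let $a_t=\sup_{u\ne0}Q_t(u)/W_t(u)\le1$. Then $\det W_{t+1}\ge(1+a_t)\det W_t$, while $W_{T+1}\le(1+T)Q_0$. Thus $\sum_ta_t\le2D\log(1+T)$, and

$$\sum_tQ_t(u_t)\le C_b\Lambda D\log(1+T).$$

Summing over $i$ completes the proof. ∎

*Proof of Theorem 1.* Given the query, $X_t$ carries no information about $f$. Hence the posterior is the usual GP posterior, and $g_t$ has the same marginal law as $f$. The regret equals

$$\sum_t\mathbb E[\mathrm{opt}(g_t)-P^{\tau_t}g_t]+\sum_t\mathbb E[(g_t-f)(X_t)].\tag{4}$$

On the event of Lemma 6, $\mathrm{opt}(g_t)\le P_{H_t}^{\tau_t}g_t$. Lemma 5 then gives

$$\mathrm{opt}(g_t)-P^{\tau_t}g_t\le2\|g_t\|_\infty\sqrt{\chi(P)\,\mathcal E_{\tau_t}(H_t-H^*)}.$$

Off that event, the left side is at most $2\|g_t\|_\infty$. By Cauchy–Schwarz, the first sum in (4) is at most $C_bBD\sqrt{\chi(P)dT}\log(dT)+2B$.

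The second sum vanishes if $f$ is known. Otherwise, replacing each $X_t$ by $[X_t]$ changes it by at most $2$. Let

$$Z_t=\max_{x\in\mathcal X_T}|g_t(x)-f(x)|/\sigma_{t-1}(x),$$

with $0/0=0$. Given the past, each nondegenerate ratio is the modulus of an $\mathcal N(0,2)$ variable, so $\mathbb EZ_t^2\le C\ell$.

The prior standard deviation of $f(x)-f([x])$ is at most $\sqrt{\pi/2}/T$, and the posterior one is no larger. Thus $\sigma_{t-1}([x])\le\sigma_{t-1}(x)+2/T$. By Cauchy–Schwarz and (1), the second sum is at most

$$2+\sum_t\mathbb E\big[Z_t(\sigma_{t-1}(X_t)+2/T)\big]\le C_\sigma\sqrt{\ell T(1+\gamma_T)}.\qquad∎$$

## B Proof of Proposition 2

The bounds on $D$ follow by counting the terms that involve one variable.

Fix $\tau$ and $G$, and let $u_i$ be $\partial_iG$ with the controlled values substituted. Changing free variable $i$ changes $G$ by at most $2\|u_i\|_\infty$. Hence

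$$\|G\|_{\psi,P^\tau}^2\le Cm\sum_{i\in F(\tau)}\|u_i\|_\infty^2.$$

Any $s$ free variables have joint density at least $e^{-2bs}$. So every $g$ in the tensor product of their spaces satisfies

$$\|g\|_\infty\le q^s\|g\|_{L^2(\nu)},\qquad\|g\|_{L^2(\nu)}\le e^{bs}\|g\|_{L^2(P^\tau)}.\tag{5}$$

In case (S), apply (5) to $u_i$ with $s\le\Delta+1$.

In case (U), write $u_i=g_i+\sum_{j\in F(\tau)\setminus\{i\}}\partial_ju_i$, where $g_i\in V_i$ and $\partial_ju_i\in V_i\otimes V_j$. The density bounds give $\|\partial_ju_i\|_{L^2(P^\tau)}\le e^{2b}\|u_i\|_{L^2(P^\tau)}$. Applying (5) first to these terms and then to $g_i$ yields $\|u_i\|_\infty\le Cm\|u_i\|_{L^2(P^\tau)}$. ∎

## C Proof of the upper bound in Theorem 3

Write $\delta=\kappa-1$. Equation (2) shows that $\chi_*(s,\kappa)\ge1/2$ for $s\ge1$, that $\chi_*$ increases in both arguments, and that $\chi_*(s,\kappa)/s$ decreases in $s$.

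For an Ising model, let $\lambda_i=\operatorname{artanh}\mathbb E x_i$. Define the distance between two models on one graph as $\max_i(|\beta_i-\beta_i'|+\sum_j|J_{ij}-J_{ij}'|)$. Put $c_*=1/(96\cosh^2b)$.

**Lemma 7.** *Let $P$ have arbitrary fields, couplings $|J_{ij}|\le b$, and $\kappa(P)\le\kappa$, where $\kappa\ge3/4$. Let $P'$ be within distance $r$ of $P$. If $y\in(0,1]$ and*

$$r+\delta y\le c_*y^3/4,\tag{6}$$

*then the mean of each $x_i$ and each $x_ix_j$ differs by at most $2y$ between $P$ and $P'$.*

*Proof.* Put $\theta_{ij}=\tanh|J_{ij}|$ and $p_{ij}=\theta_{ij}/(1+\theta_{ij})=(1-e^{-2|J_{ij}|})/2$. We prove, by induction on the number of vertices, that

$$|\lambda_i-\lambda_i'|\le r+y(1-c_*y^2)\sum_jp_{ij}.\tag{7}$$

This is clear for an isolated vertex. Otherwise, order the neighbors of $i$. For a neighbor $j$, obtain $P_j$ by deleting $i$, adding $J_{il}$ to the field of each earlier neighbor $l$, and subtracting $J_{il}$ from the field of each later one. Telescoping the ratio of partition functions gives

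$$\lambda_i=\beta_i+\sum_j\phi\big(J_{ij},\lambda_j(P_j)\big),\qquad\phi(J,\lambda)=\tfrac12\log\frac{\cosh(\lambda+J)}{\cosh(\lambda-J)}.$$

The models $P_j$ and $P'_j$ are still within distance $r$. Since $\kappa-p_{ij}\ge1/4$, the induction hypothesis and (6) give

$$|\lambda_j(P_j)-\lambda_j(P_j')|\le r+(\kappa-p_{ij})y(1-c_*y^2)\le(1-p_{ij})y=:z.$$

We have $|\partial\phi/\partial J|\le1$ and

$$|\partial\phi/\partial\lambda|=\frac{\tanh|J|}{1+\sinh^2\lambda/\cosh^2J}.$$

This expression is even and decreases in $|\lambda|$. For $|\lambda|\le1$ and $|J|\le b$, it is at most $\tanh|J|\,(1-\lambda^2/(2\cosh^2b))$. For $J=J_{ij}$, its integral over any interval of length $z$ is therefore at most

$$\theta_{ij}z\Big(1-\frac{z^2}{24\cosh^2b}\Big)\le p_{ij}\,y(1-c_*y^2),$$

where we used $\theta_{ij}(1-p_{ij})=p_{ij}$ and $z\ge y/2$. Summing over $j$ proves (7).

By (6) and (7), $|\lambda_i-\lambda_i'|\le y$, so the means of $x_i$ differ by at most $y$. Fixing a spin increases neither the distance nor $\kappa$, so the same holds for the means of $x_j$ given $x_i$. Together these give the bound for $x_ix_j$. ∎

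**Lemma 8.** *Let $P$ be an Ising model with maximum degree $\Delta$, arbitrary fields, $|J_{ij}|\le b$ and $\kappa(P)\le\kappa$. If $W$ is a signed sum of $s$ distinct vertex or edge monomials, then*

$$\|W\|_{\psi,P}\le C_1\sqrt{s\,\chi_*(s,\kappa)},$$

*where $C_1$ depends only on $\Delta$ and $b$.*

*Proof.* Since $\chi_*(s,3/4)\le4$, we may assume that $\kappa\ge3/4$. Put

$$\chi=\chi_*(s,\kappa),\qquad K=2/\sqrt{c_*},\qquad y=K\sqrt{\chi/s},\qquad r=K/\sqrt{s\chi}.$$

If $y>1$, the bound $|W-PW|\le2s$ suffices. Otherwise, (2) shows that (6) holds with equality.

For $|t|\le t_0=r/(\Delta+1)$, tilting $P$ by $e^{tW}$ moves it by distance at most $r$. By Lemma 7, the derivative of $\log Pe^{t(W-PW)}$ is then at most $2sy$ in modulus. Hence

$$Pe^{t_0|W-PW|}\le2e^{2syt_0}\le2e^{2K^2},$$

and Jensen's inequality gives $\|W\|_{\psi,P}\le C/t_0$. ∎

Now $P^\tau$ is an Ising model on the free variables that satisfies the hypotheses of Lemma 8. On these variables, any $G\in\mathcal H$ is a constant plus a combination of $N\le(\Delta+1)m$ monomials. Order their coefficients so that $|a_1|\ge\dots\ge|a_N|$, and put $a_{N+1}=0$. Summation by parts, Lemma 8 and Cauchy–Schwarz give

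$$\|G\|_{\psi,P^\tau}\le C\sqrt{\chi_*(m,\kappa)}\sum_{s=1}^N(|a_s|-|a_{s+1}|)\sqrt s\le C\sqrt{\chi_*(m,\kappa)\log(2m)}\,\|a\|_2.$$

The monomials are orthonormal under the uniform measure, so (5) gives $\mathcal E_\tau(G)\ge c\|a\|_2^2$. Thus $\chi(P)\le C\chi_*(m,\kappa)\log(2m)$. Theorem 1, with $D\le\Delta+1$ and $B\le1$, completes the proof. ∎

## D Proof of the lower bound in Theorem 3

### D.1 A model with large fluctuations

**Lemma 9.** *For even $n\ge2$ and $\kappa'\in[3/4,6/5]$, there is an Ising model on $w\in\{\pm1\}^n$ with zero fields, degree at most $3$, width at most $5/2$ and $\kappa(P)\le\kappa'$, in which $M=\sum_iw_i$ satisfies $\mathbb EM^2\ge c\,n\chi_*(n,\kappa')$.*

*Proof.* Choose $\theta\in[1/3,2/3]$ with $3\theta/(1+\theta)=\kappa'$. Give each vertex three half-edges. A perfect matching of the half-edges defines a model with weight $\prod_{\{i,j\}}(1+\theta w_iw_j)$. Drop loops, which contribute constants, and merge parallel edges. The bounds on degree and width hold, and the bound on $\kappa$ follows from subadditivity of $1-e^{-2J}$.

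Let $Y,Y'$ be independent standard normals. By Wick's formula, the sum of the weights over all matchings is

$$\mathbb E\prod_i(Y+\sqrt\theta\,w_iY')^3=\mathbb E\prod_i(p_0+w_ip_1),$$

where $p_0=Y^3+3\theta YY'^2$ and $p_1=\sqrt\theta\,Y'(3Y^2+\theta Y'^2)$. Average over the matchings in proportion to their partition functions. This shows that some matching has

$$\mathbb EM^2\ge n(n-1)\,\frac{\mathbb E[p_0^{n-2}p_1^2]}{\mathbb E[p_0^n]}.$$

By homogeneity and symmetry, we may take $(Y,Y')=(\cos\varphi,\sin\varphi)$ with $\varphi$ uniform on $(0,\pi/2)$. There $p_1^2/p_0^2\ge\theta\tan^2\varphi/9\ge\varphi^2/27$.

Put $\chi=\chi_*(n,\kappa')$, $y=\sqrt{\chi/n}\le1$ and $t=3\theta-1\in[0,1]$. Then $p_0=\cos\varphi\,(1+t\sin^2\varphi)$. By (2),

$$2t-1=3(1+\theta)(\kappa'-1)=3(1+\theta)(y^2-1/\chi).$$

For $\varphi\le y$ it follows that

$$(\log p_0)'=\tan\varphi\,\frac{2t-1-3t\sin^2\varphi}{1+t\sin^2\varphi}\ge-\frac{10\varphi}\chi.$$

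Hence $p_0(\varphi')^n\ge e^{-5}p_0(\varphi)^n$ whenever $\varphi\le\varphi'\le y$. The density proportional to $p_0^n$ thus gives probability at least $1/(1+e^5)$ to $\{\varphi\ge y/2\}$. We conclude that $\mathbb EM^2\ge cn^2y^2=cn\chi$. ∎

### D.2 The instances

Assume first that $\kappa\ge4/5$. Throughout, $m_0$ is large enough for the inequalities that need large $n$. Put

$$n=2\lfloor m/32\rfloor,\qquad L=\lfloor d/(8n)\rfloor\ge4,\qquad\kappa'=\min\{\kappa-n^{-1/2},\,6/5\}.$$

Call the model of Lemma 9 the *core*, and set $\chi=\chi_*(n,\kappa')$ and $S=\sqrt{n\chi}$.

We have $\chi\ge c\chi_*(m,\kappa)$. When $\kappa'=\kappa-n^{-1/2}$, this follows from $m\le Cn$ and the identity

$$\chi_*(n,\kappa)=\sqrt n\exp\operatorname{arsinh}\big(\sqrt n(\kappa-1)/2\big).$$

When $\kappa'=6/5$, it follows from $\chi\ge n/5$ and $\chi_*(m,\kappa)\le m+1$.

Lemma 8 gives $\mathbb EM^4\le CS^4$. By Lemma 9 and Hölder's inequality, $\mathbb E|M|\ge c_1S$ for a constant $c_1\le C_1$. Put $v_i=\mathbb E[w_i\operatorname{sgn}M]$. Then, again by Lemma 8,

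$$\sum_iv_i\ge c_1S,\qquad\sum_{i\in A}|v_i|\le C_1\sqrt{|A|\chi}\quad\text{for all }A\subset[n].\tag{8}$$

Set

$$\alpha=\Big(\frac{c_1}{4C_1}\Big)^2,\qquad\rho=\frac{\alpha^2}8,\qquad N=\frac{4mT}L,\qquad\varepsilon=c_2\min\Big\{\frac1S,\sqrt{\frac d{mT}}\Big\}.$$

Choose the constant $c_2$ so small that

$$\varepsilon\le n^{-1/2},\qquad\varepsilon S\le\frac{c_1}{16C_1^2},\qquad\varepsilon^2N\le\frac{\rho n}{128}.\tag{9}$$

A *block* consists of a core $w$ and $n$ *ports* $u\in\{\pm1\}^n$. Let $Q_0$ be the core law together with independent uniform ports. For $\xi\in\{\pm1\}^n$, define

$$Q_\xi\propto Q_0\,e^{\varepsilon\langle\xi,z\rangle},\qquad z_i=u_iw_i.$$

The input consists of $L$ independent blocks with parameters $\xi^1,\dots,\xi^L$, together with $m-n$ *dummy* variables and enough *padding* variables to reach dimension $d$. Dummy and padding variables are independent and uniform. This Ising model has degree at most $4$, width at most $3$, and $\kappa(P)\le\kappa'+\varepsilon\le\kappa$.

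### D.3 The code

A *likelihood function* is a product $R(\xi)$ of at most $N$ factors $Q_\xi^\pi(x)/Q_0^\pi(x)$. In each factor, $\pi$ is a partial assignment of a block and $x$ is a configuration consistent with it. Let $U$ be the uniform distribution on $\{\pm1\}^n$, and let $\circ$ denote the coordinatewise product.

**Lemma 10.** *There is a code $\mathcal C\subset\{\pm1\}^n$ with the following properties.*

*(a) Its words are at Hamming distance at least $2$ from each other and from the all-ones word.*

*(b) The set $\mathcal N=\{\xi:\max_{u\in\mathcal C}\langle v,\xi\circ u\rangle\le c_1S/2\}$ has $U(\mathcal N)\ge1/2$.*

*(c) For every likelihood function $R$ and every $K>0$, the average of $R$ over $\mathcal C$ satisfies*

$$\mathbb E_{\mathcal C}R\ge e^{-2}\,\mathbb E_U\min\{R,K\}-Ke^{-\rho n/3}.$$

*Proof.* Draw $\lceil e^{\rho n}\rceil$ independent uniform words. Property (a) fails with probability at most $(|\mathcal C|+1)^2(n+1)2^{-n}=o(1)$.

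For (b), fix $u$. By (8), the $\lfloor\alpha n\rfloor$ entries of $v$ of largest modulus contribute at most $c_1S/4$ to $\langle v,\xi\circ u\rangle$. Each remaining entry has modulus at most $C_1\sqrt{\chi/\lfloor\alpha n\rfloor}$, so their squares sum to at most $2C_1^2\chi/\alpha$. By Hoeffding's inequality, they contribute more than $c_1S/4$ with $U$-probability at most $e^{-2\rho n}$. A union bound proves (b) for every code of this size.

For (c), note that the logarithm of one factor is a linear function of $\xi$ minus

$$A_\pi(\xi)=\log Q_0^\pi\exp\big(\varepsilon\langle\xi,z-Q_0^\pi z\rangle\big)\in[0,\varepsilon^2n^2],$$

where the range follows from Hoeffding's lemma. There are at most $3^{4n}$ choices of $\pi$. Since $\varepsilon^2N\le n$, a sum of at most $N$ such functions is $n^3$ times a convex combination of $0$ and the $[0,1]$-valued functions $A_\pi/(\varepsilon n)^2$.

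Sample $n^8$ terms from this combination. By Hoeffding's inequality, with positive probability their average is within $n^{-3}$ of it at all $2^n$ points. Hence there is a family $\mathcal G$ of $e^{O(n^9)}$ functions, independent of the code, such that every $R$ is within a factor $e$ of some

$$\widetilde R(\xi)=\exp(\langle\lambda,\xi\rangle-g(\xi)),\qquad\lambda\in\mathbb R^n,\ g\in\mathcal G.$$

For fixed $g$, the sets $\{\xi:\langle\lambda,\xi\rangle-g(\xi)>a\}$ are determined by the signs of $2^n$ affine functions of $(\lambda,a)\in\mathbb R^{n+1}$. There are $e^{O(n^2)}$ such sets. So the functions $\widetilde R$ have $e^{O(n^9)}$ upper level sets in all.

For each of these sets, its frequency in $\mathcal C$ differs from its $U$-measure by more than $e^{-\rho n/3}$ with probability at most $2\exp(-2e^{\rho n/3})$. With probability $1-o(1)$, this happens for none of them. Integrating over the levels in $[0,K]$ then gives

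$$\mathbb E_{\mathcal C}\min\{\widetilde R,K\}\ge\mathbb E_U\min\{\widetilde R,K\}-Ke^{-\rho n/3},$$

which implies (c). ∎

### D.4 The objective

Call an input *valid* if some block $l$ has its ports in $\mathcal C$, and every variable other than the dummies and the core and ports of that block equals $+1$. By Lemma 10(a), this block is unique. Put $c_0=1/(1+e^6)$ and $\eta=c_0^2/4$, and define

$$f(x)=\begin{cases}1-\eta+\eta\operatorname{sgn}\sum_iw_i^l&\text{if }x\text{ is valid with block }l,\\0&\text{otherwise.}\end{cases}$$

For $u\in\mathcal C$, let $\tau_{l,u}$ be the query that frees the dummies and core $l$, sets the ports of block $l$ to $u$, and sets everything else to $+1$. Its value is at least $1-2\eta$.

Every other query has value at most $1-4\eta$. To see this, note that all single-variable conditional probabilities are at least $c_0$, and that at least $n$ free variables are not dummies. There are three cases.

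- A port or padding variable is free. Given the other variables, at most one of its values is valid, by Lemma 10(a).
- Core variables of two blocks are free. The input is invalid when both equal $-1$.
- Exactly the dummies and one core are free, but the controlled values are not those of any $\tau_{l,u}$. The input is invalid unless that core is all ones.

In each case the input is invalid with probability at least $c_0^2=4\eta$.

The value of $\tau_{l,u}$ is $1-\eta+\eta\Psi(\xi^l\circ u)$. Here $\Psi(a)$ is the mean of $\operatorname{sgn}M$ in the core tilted by $e^W$, with $W=\varepsilon\langle a,w\rangle$. Under the core law, $W$ and $\operatorname{sgn}M$ have mean zero, and $\|W\|_\psi\le C_1\varepsilon S\le1$. Comparing power series gives $\mathbb E|e^W-1-W|\le(C_1\varepsilon S)^2$. Applying this to the numerator and denominator of $\Psi$, and using (9), we get

$$|\Psi(a)-\varepsilon\langle v,a\rangle|\le2(C_1\varepsilon S)^2\le c_1\varepsilon S/8.$$

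Suppose that $\xi^l\in\mathcal C$ and that all other blocks have parameters in $\mathcal N$. By (8) and comparison with $\tau_{l,\xi^l}$,

$$\text{every query outside }\{\tau_{l,u}:u\in\mathcal C\}\text{ has regret at least }\eta c_1\varepsilon S/4.\tag{10}$$

### D.5 The useful block is hard to find

Fix a learner. The *load* of a block is the number of its free variables, summed over rounds. Let $E_l$ be the event that block $l$ has load at most $N$ and that at most $T/2$ queries have the form $\tau_{l,u}$.

The loads sum to at most $mT$, so at least $3L/4-1\ge L/2$ of these events always occur. Draw all parameters independently from $U(\cdot\mid\mathcal N)$. Then some $l$ has $\Pr(E_l)\ge1/2$. Fix this $l$, and keep this prior for the other blocks.

Stop the interaction just before answering a query that would push the load of block $l$ above $N$. Let $\omega$ be the record of queries and inputs; it determines $E_l$. Write $\mathbb P_\xi$ for its law when $\xi^l=\xi$, and $\mathbb P_U$ and $\mathbb P_{\mathcal C}$ for the mixtures. By Lemma 10(b), $\mathbb P_U(E_l)\ge1/4$. The blocks remain independent under every query, so

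$$\mathbb P_\xi(\omega)=\mathbb P_0(\omega)R_\omega(\xi)$$

for a likelihood function $R_\omega$.

Let $\xi\sim U$, and let $\xi^{(i)}$ be $\xi$ with coordinate $i$ flipped. The divergence between $Q_\xi^\pi$ and $Q_{\xi^{(i)}}^\pi$ is at most $2\varepsilon^2$ by Hoeffding's lemma, and it is zero unless $u_i$ or $w_i$ is free. Independence of the coordinates and the chain rule give

$$I(\xi;\omega)\le\sum_iI(\xi_i;\omega\mid\xi_{-i})\le\sum_i\mathbb E_U\,\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi^{(i)}})\le2\varepsilon^2N.$$

The variable $\iota=\log(R_\omega(\xi)/\mathbb E_UR_\omega)$ has mean $I(\xi;\omega)$. Its negative part has mean at most $1$, because $\mathbb Ee^{-\iota}=1$. With $a=\rho n/4$, Markov's inequality and (9) yield

$$\Pr(\iota>a)\le(2\varepsilon^2N+1)/a\le1/8.$$

Apply Lemma 10(c) with $K=e^a\,\mathbb E_UR_\omega$, multiply by $\mathbb P_0(\omega)$, and sum over $\omega\in E_l$. This gives

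$$\mathbb P_{\mathcal C}(E_l)\ge e^{-2}\big(\mathbb P_U(E_l)-\Pr(\iota>a)\big)-e^{-\rho n/12}\ge\frac1{100}.$$

By (10), the regret under this prior is at least

$$cT\varepsilon S\ge c\min\{T,\sqrt{\chi dT}\}.$$

This proves the lower bound for $\kappa\ge4/5$.

### D.6 Independent inputs

For $\kappa<4/5$ we have $\chi_*\le5$, so independent inputs suffice. Use the uniform core with $\chi=1$. It has $\mathbb EM^2=n$, and Lemma 8 applies with $\kappa=0$. Take $z_i=w_i$, and use $\operatorname{sgn}\sum_iu_i^lw_i^l$ in the definition of $f$.

All variables are now independent. After the substitution $w\mapsto u\circ w$, the value of $\tau_{l,u}$ is again $1-\eta+\eta\Psi(\xi^l\circ u)$. Every other step is unchanged, and we obtain the bound $c\min\{T,\sqrt{dT}\}$. ∎

## E Proof of Theorem 4

*Conditioning, upper bound.* The moral graph has degree at most $\Delta^2$, and the log-density satisfies $\|\partial_iH\|_\infty\le b(\Delta+1)$. Apply Theorem 1 and case (S) of Proposition 2.

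*Conditioning, lower bound.* Use Appendix D with $\kappa'=6/5$, so that $\chi\ge n/5$, and build each block as follows.

- The variables $w_i$ are independent uniform roots.
- Each core edge $e=\{i,j\}$ has a child $x_e$, with conditional law proportional to $\exp(J_{ij}x_ew_iw_j)$.
- Each port $u_i$ is a child of $w_i$, with conditional law proportional to $\exp(\varepsilon\xi_iu_iw_i)$.

The total degree is at most $4$. Since $e^{2J_{ij}}\le5^3$, all table entries are at least $1/126>e^{-5}$. The normalizers do not depend on the parents, so again $Q_\xi\propto Q_0e^{\varepsilon\langle\xi,z\rangle}$. Each block has at most $4n$ variables, and all single-variable conditional probabilities are at least $c_0$.

Treat the variables $x_e$ like padding in Sect. D.4, so that validity requires $x_e=+1$. Conditioned on these values and on the ports, $w$ has exactly the tilted core law used there. Sections D.3–D.5 therefore apply and give $c\min\{T,\sqrt{mdT}\}$.

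*Intervention, upper bound.* Replace $\partial_i\mathcal H$ by the space of functions $x_i\,g(x_{\mathrm{pa}(i)})$, which has dimension at most $2^\Delta$. Run Algorithm 1 over networks with tables $p_{h_i}$, where $h_i\in\mathcal B_i$.

Under an intervention, a free variable has density $p_{h_i^*}$ given its parents, and every candidate depends only on that variable and its parents. So the proof of Lemma 6 applies, with conditioning on the parents in place of all other variables. By Pinsker's inequality, the chain rule and Hoeffding's lemma,

$$\mathrm{TV}(P^\tau,P_h^\tau)^2\le\tfrac12\mathrm{KL}(P^\tau\|P_h^\tau)\le\tfrac14\sum_{i\in F(\tau)}P^\tau(h_i-h_i^*)^2.$$

The proof of Theorem 1 now goes through with $\chi=1$.

*Intervention, lower bound.* Use the independent instances of Sect. D.6, on which intervening and conditioning coincide. ∎
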